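\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\begin{document}
\title{A Sharp Square-Root Law for Nystr\"om Preconditioning of Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shabat, Choshen, Ben Or and Carmel showed that a Nystr\"om approximation with error $M\lambda_{k+1}$ preconditions kernel ridge regression to condition number $1+M\lambda_{k+1}/\beta$. Later work lowered the approximation error but kept the linear dependence on it. This paper gives an exact formula for the condition number of the same preconditioner and shows that, for well-chosen anchor points, the dependence is a square root. With $k\ge 2r$ anchors and $\rho=\lambda_{r+1}/\beta$, the worst-case guarantee improves from $1+\cO(\rho n/k)$ to $1+\cO(\sqrt{\rho(1+\rho)n/k})$. Gaussian kernels attain this order, and also the leading constant as $k/r\to\infty$. We further determine the optimal guarantee for every spectrum, up to constant factors in its value and in the number of anchors. A randomized algorithm finds such anchors from $\tO(nk)$ kernel evaluations.
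\end{abstract}

\section{Introduction}
Let $K\in\mathbb{R}^{n\times n}$ be the positive semidefinite (PSD) kernel matrix of $n$ data points, let $y$ hold their labels, and let $\beta>0$. Training kernel ridge regression (KRR) means solving
\[
(K+\beta I)\alpha=y .
\]
For large $n$ this is done by conjugate gradient (CG) with a preconditioner. A standard choice is $\tilde K+\beta I$, where $\tilde K=K_{:,S}K_{S,S}^\dagger K_{S,:}$ is the Nystr\"om approximation on a set $S$ of $k$ anchor points. Applying its inverse takes one product with $K_{:,S}$, one with $K_{S,:}$ and a $k\times k$ solve, so it is compatible with the fast Gauss transform \cite{shabat}.

Write $\kappa(S)$ for the ratio of the extreme eigenvalues of $(\tilde K+\beta I)^{-1}(K+\beta I)$. The main theorem of Shabat et al.\ \cite[Theorem 4.5]{shabat} is
\begin{equation}\label{eq:old}
\kappa(S)\le 1+\frac{\|K-\tilde K\|}{\beta}\le 1+\frac{M\lambda_{k+1}}{\beta}
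\qquad\text{whenever }\|K-\tilde K\|\le M\lambda_{k+1}.
\end{equation}
Even the best anchors can have $M$ close to $n/k$ (Section \ref{sec:examples}), so better anchor selection alone cannot take \eqref{eq:old} below that level. We show that the inequality itself loses a square, and that anchors should be chosen to approximate $K^2+\beta K$ rather than $K$.

\subsection{Related work}
Let $\deff(\mu)=\tr K(K+\mu I)^{-1}$. The analyses of this preconditioner that we know all pass through the first inequality in \eqref{eq:old}, and so reach condition number $\xi$ by making the error at most $\mu=(\xi-1)\beta$. Error $\cO(\mu)$ is achieved with $\cO(\deff(\mu)\log \deff(\mu))$ anchors by ridge leverage score sampling \cite{alaoui,musco}. Epperly \cite{epperly} recently proved the same for randomly pivoted Cholesky, improving on \cite{diaz}. The logarithm can be removed by deterministic selection \cite{bdm,cnw}, or by replacing the anchors with a Gaussian sketch \cite{ftu}. In terms of the spectrum, the best of these guarantees with $\cO(r)$ anchors is
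\begin{equation}\label{eq:sota}
\kappa(S)\le 1+\frac1r\sum_{j>r}\frac{\lambda_j}{\beta}.
\end{equation}

The closest earlier result with a square root is the Block-Nystr\"om method of Garg and Derezi\'nski \cite{garg}. For a spectrum that is flat after $r$ outliers, they reach condition number $\cO(\sqrt{n/r})$ by averaging $\tO(\sqrt{n/r})$ Nystr\"om approximations, which uses $\tO(\sqrt{nr})$ columns in total. Here a single approximation with $\cO(r)$ columns does the same.

Musco and Woodruff \cite{mw} and Bakshi, Chepurko and Woodruff \cite{bcw} compute, from $\tO(nr)$ entries, low-rank approximations whose error is governed by $\sum_{j>r}\lambda_j^2$. These are not Nystr\"om approximations and lead to preconditioners of another form; see Remark \ref{rem:core}. Our algorithm borrows the rejection step of Bhattacharjee, Epperly, Musco and Tian \cite{bemt}, the score estimator of \cite{musco}, and the gradual decrease of the ridge level used in \cite{bless}.

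\subsection{Contributions}
Put $\rho_j=\lambda_j/\beta$ and $g_j=\rho_j(1+\rho_j)$. The following results concern the unmodified preconditioner $\tilde K+\beta I$. The upper bounds hold for every PSD matrix $K$.
\begin{itemize}
\item Theorem \ref{th:main} gives an exact formula for $\kappa(S)$ and a bound that is at least as strong as \eqref{eq:old} for every $S$.
\item With $k$ anchors and any $1\le r\le k$, Theorem \ref{th:sharp} gives
\[
\kappa(S)\le 1+\frac{\rho_{r+1}}2+\frac{\sqrt{n\,g_{r+1}}}{2(\sqrt{k+1}-\sqrt r)} .
\]
Its precise form is optimal within a factor $(1-\sqrt{r/k})^{-1}$, already for Gaussian kernels.
\item With $4r$ anchors, Theorem \ref{th:spectrum} replaces \eqref{eq:sota} by $1+(\frac1r\sum_{j>r}g_j)^{1/2}$. It also gives a refinement that has a matching lower bound for every spectrum.
\item For a target $\xi>1$, Theorem \ref{th:alg} finds $\cO(D_\xi)$ anchors with $\kappa(S)\le\xi$ from $\tO(n(D_\xi+1))$ entries of $K$, where
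\begin{equation}\label{eq:D}
D_\xi=\sum_{j=1}^n\frac{g_j}{g_j+\xi(\xi-1)} .
\end{equation}
This never exceeds $2\deff((\xi-1)\beta)$ and can be smaller by a factor of order $\xi$. Uniform sampling, ridge leverage score sampling and randomly pivoted Cholesky do not have this guarantee (Section \ref{sec:examples}).
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
Eigenvalues are listed in decreasing order, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. We assume $K\ne0$ and set
\[
A=K/\beta,\qquad G=A+A^2,\qquad f_\Gamma(t)=\frac{t}{t+\Gamma}\quad(\Gamma>0).
\]
Thus $A$ has eigenvalues $\rho_j$, $G$ has eigenvalues $g_j$, and $D_\xi=\tr f_{\xi(\xi-1)}(G)$. The matrix $E$ has columns $e_i$, $i\in S$. Arithmetic is exact.

\subsection{Nystr\"om approximation}
For a PSD matrix $H$, let $H/S=H-H_{:,S}H_{S,S}^\dagger H_{S,:}$ be its Nystr\"om residual. It equals $H^{1/2}\Pi H^{1/2}$, where $\Pi$ projects orthogonally onto $\{y:(H^{1/2}y)_S=0\}$. Therefore
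\begin{align}
\|H/S\|&=\max\{y^THy:\ (H^{1/2}y)_S=0,\ \|y\|\le1\},\label{eq:max}\\
x^T(H/S)x&=\min_z\,(x-Ez)^TH(x-Ez).\label{eq:min}
\end{align}
By \eqref{eq:min}, $(H/S)/S'=H/(S\cup S')$. We also need
\begin{equation}\label{eq:commute}
f_\Gamma(H)/S=f_\Gamma(H/S).
\end{equation}
If $H$ is invertible, the nonzero block of $H/S$ is the inverse of $(H^{-1})_{S^c,S^c}$, and \eqref{eq:commute} follows from $f_\Gamma(H)^{-1}=I+\Gamma H^{-1}$. In general, apply this to $H+\epsilon I$ and let $\epsilon\downarrow0$. By \eqref{eq:min}, taking residuals commutes with decreasing limits.

\subsection{Interpolative decomposition and column selection}
For $1\le k\le\operatorname{rank}K$ and $k<n$, strong rank revealing QR \cite{gu} returns a set $S$ of size $k$ and a matrix $T\in\mathbb{R}^{k\times n}$ with
\begin{equation}\label{eq:id}
T_{:,S}=I,\qquad |T_{ij}|\le2,\qquad \|K-K_{:,S}T\|\le p\,\lambda_{k+1},\qquad p=\sqrt{1+4k(n-k)} .
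\end{equation}
This is the deterministic interpolative decomposition (ID) considered in \cite{shabat}.

The next lemma is a form of the barrier argument for restricted invertibility \cite{ss,mss}, whose link to column selection is explained in \cite{cai}. We use it as a tool and include a short proof.

\begin{lemma}\label{lem:select}
Let $H\in\mathbb{R}^{m\times m}$ be PSD.
\begin{enumerate}
\item[(a)] For each integer $k\ge0$ there is a set $S$ with $|S|\le k$ and $\|H/S\|\le\tr H/(k+1)$.
\item[(b)] For each $\Gamma>0$ there is a set $S$ with $|S|\le k=\lfloor2\tr f_\Gamma(H)\rfloor$ and $\|H/S\|\le\Gamma$.
\end{enumerate}
Both sets can be computed in $\cO((k+1)m^3)$ operations.
\end{lemma}
\begin{proof}
(a) We use induction on $k$. The cases $k=0$ and $\operatorname{rank}H\le1$ are trivial. Otherwise scale so that $\tr H=1$. The eigenvalues $h_j$ of $H$ are then below $1$, and $B=H(I-H)^{-1}$ has eigenvalues $b_j=h_j(1+b_j)$. By Cauchy--Schwarz,
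\[
(\tr B)^2=\Big(\sum_jh_j(1+b_j)\Big)^2\le\sum_jh_j(1+b_j)^2=\tr B+\tr B^2 .
\]
Among the indices with $B_{ii}>0$, choose one maximizing $(B^2)_{ii}/B_{ii}$. Then
\[
\tr(B/\{i\})=\tr B-(B^2)_{ii}/B_{ii}\le\tr B-\tr B^2/\tr B\le1 .
\]
By induction, at most $k-1$ further indices complete a set $S$ with $\|B/S\|\le1/k$. Since $H=f_1(B)$, \eqref{eq:commute} gives $\|H/S\|\le1/(k+1)$. Each step costs $\cO(m^3)$.

(b) Part (a) for $f_\Gamma(H)$ and \eqref{eq:commute} give $\|f_\Gamma(H/S)\|\le\frac12$, that is, $\|H/S\|\le\Gamma$.
\end{proof}

\subsection{Sampled projections}
We use two inequalities from \cite{tropp} for independent symmetric $m\times m$ matrices $Z_t$ with $\|Z_t\|\le R$.
\begin{itemize}
\item (Chernoff) If $Z_t\succeq0$ and $\sum\E Z_t=I$, then $\Pr[\lambda_{\min}(\sum Z_t)\le\frac12]\le me^{-1/(8R)}$.
\item (Bernstein) If $\E Z_t=0$ and $\|\sum\E Z_t^2\|\le R$, then $\Pr[\|\sum Z_t\|>\frac12]\le2me^{-3/(28R)}$.
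\end{itemize}
Let $Q\in\mathbb{R}^{n\times m}$ have orthonormal columns. Draw $s=\lceil8m\ln(3m)\rceil$ independent indices $j_t$ with probabilities $p_j=\|Q^Te_j\|^2/m$, and put $\Theta=\sum_te_{j_t}e_{j_t}^T/(sp_{j_t})$. Repeat until $Q^T\Theta Q\succeq\frac12I$. We call
\[
P=Q(Q^T\Theta Q)^{-1}Q^T\Theta
\]
a \emph{sampled projection} onto the range of $Q$, with $P=0$ if $m=0$. It has at most $s$ nonzero columns. This is leverage score least squares, and the following estimate is standard (cf.\ \cite{dmm}).

\begin{lemma}\label{lem:proj}
Each attempt succeeds with probability at least $2/3$. For every fixed matrix $Z$ with $n$ rows, $\E\|(I-P)Z\|_F^2\le2\|(I-QQ^T)Z\|_F^2$.
\end{lemma}
\begin{proof}
The first claim is the Chernoff bound with $R=m/s$. Since $PQ=Q$, it is enough to prove the second for one vector $z$ with $Q^Tz=0$. Before conditioning on success, $Q^T\Theta z$ is a sum of independent centered vectors, so $\E\|Q^T\Theta z\|^2\le(m/s)\|z\|^2\le\|z\|^2/8$. After conditioning, $\E\|Pz\|^2\le\frac32\cdot4\cdot\frac18\|z\|^2\le\|z\|^2$. Finally, $z$ and $Pz$ are orthogonal.
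\end{proof}

\section{Description of the algorithm}
Only the choice of anchors differs from \cite{shabat}. The preconditioner is then built and applied as in that paper. The anchors should approximate $G$ well, but a single entry of $G$ depends on two whole columns of $K$, so even its diagonal is too expensive to compute. The algorithm therefore keeps a weighted sample of columns and refines it at decreasing levels $\Gamma$.

\begin{definition}
A nonnegative diagonal matrix $\Delta$ is \emph{$\Gamma$-accurate} if $\|N(\Delta-I)N\|\le\frac12$, where $N=f_\Gamma(G)^{1/2}$. We write $\Omega$ for the matrix of nonzero columns of $\Delta^{1/2}$, and $C=A\Omega$.
\end{definition}

A refinement step splits $A=L+Y$. The part $L$ has low rank and is known in factored form. The part $Y$ is never formed, and its columns are sampled by rejection. With $\|z\|_*^2=z^T(CC^T+\Gamma I)^{-1}z$, the sampling scores are
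\begin{equation}\label{eq:w}
w_i=3\ell_i+6\|Le_i\|_*^2+\frac6\Gamma\|Ye_i\|^2,\qquad
\ell_i=\frac1\Gamma\big(A-C(\Omega^TC+\Gamma I)^{-1}C^T\big)_{ii}.
\end{equation}

\begin{algorithm}[H]
\caption{\textsf{Refine}: pass from level $\Gamma$ to level $\Gamma/2$}\label{alg:refine}
\begin{algorithmic}[1]
\Statex \textbf{Input:} weights $\Delta$, level $\Gamma$, oversampling factor $c$. \textbf{Output:} new weights $\Delta'$.
\State Form $C$, an orthonormal basis $Q$ of its range, and all $\ell_i$.
\State Draw independent sampled projections $P_1,P_2$ onto the range of $Q$.
\State With $Y=(I-P_1)A(I-P_2)^T$, form the factors of $L=A-Y$.
\State Compute the diagonal $a$ of $(I-P_1)A(I-P_1)^T$ and the diagonal $b$ of $(I-P_2)A(I-P_2)^T$.
\State For each $i$ draw $\nu_i\sim\mathrm{Poisson}\big(c(3\ell_i+6\|Le_i\|_*^2)\big)$.
\State Draw $\mathrm{Poisson}\big(6c(\sum_ja_j)(\sum_ib_i)/\Gamma\big)$ independent pairs $(j,i)$ with probabilities proportional to $a_jb_i$.
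\State For each pair, increase $\nu_i$ by one with probability $Y_{ji}^2/(a_jb_i)$.
\State If $\nu_i>0$, read column $i$, compute $w_i$ and set $\Delta'_{ii}=\nu_i/(cw_i)$. Otherwise set $\Delta'_{ii}=0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsf{SelectAnchors}: anchors for a target condition number}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} entry access to $K$, ridge parameter $\beta$, target $\xi>1$. \textbf{Output:} anchors $S$.
\State $\Gamma_*\gets\xi(\xi-1)/3$. Let $J$ be the least positive integer with $2^J\Gamma_*\ge\tr A+(\tr A)^2$.
\State $c\gets10\ln(100nJ)$ and $\Delta\gets0$.
\State For $t=J,J-1,\dots,1$, set $\Delta\gets\textsf{Refine}(\Delta,2^t\Gamma_*,c)$.
\State Form $\hat G=\Omega^TG\Omega=\Omega^TC+C^TC$.
\State Return the set given by Lemma \ref{lem:select}(b) for $\hat G$ and $\Gamma_*$.
\end{algorithmic}
\end{algorithm}

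\begin{rem}
In the analysis, $\tO$ hides powers of $J$ and $\log n$. For a Gaussian kernel and $\xi\ge2$, we have $J=\cO(\log(2+n/\beta))$. The algorithm does not need to know $D_\xi$.
\end{rem}

\section{Theoretical Analysis}
We first compute the condition number of an arbitrary anchor set, then optimize over the set, and then analyze Algorithm \ref{alg:main}. Define
\[
\cN_S=\{y:(G^{1/2}y)_S=0\},\qquad \theta(S)=\max\{y^TAy:\ y\in\cN_S,\ \|y\|\le1\}.
\]
Adding anchors cannot increase $\theta(S)$.

\begin{theorem}\label{th:main}
Let $K$ be PSD and $\beta>0$. For every nonempty $S$ we have $\kappa(S)=1+\theta(S)$, and
\begin{equation}\label{eq:main}
\kappa(S)\,(\kappa(S)-1)\ \le\ \|G/S\|\ \le\ \varepsilon(1+\varepsilon),\qquad\varepsilon=\|K-\tilde K\|/\beta .
\end{equation}
In particular, if $\|G/S\|\le M\lambda_{k+1}(G)$, then
\begin{equation}\label{eq:sqrt}
\kappa(S)\le1+\sqrt{M\,\frac{\lambda_{k+1}}\beta\Big(1+\frac{\lambda_{k+1}}\beta\Big)} .
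\end{equation}
For $S=\emptyset$ we have $\kappa(S)\le1+\theta(S)$, and the inequalities remain true.
\end{theorem}
\begin{proof}
Let $\tilde A=\tilde K/\beta$. If $i\in S$ then $\tilde Ae_i=Ae_i$, so $1$ is an eigenvalue of the preconditioned matrix $(I+\tilde A)^{-1}(I+A)$.

Both $\tilde A$ and $\cN_S$ depend only on the range of $A^{1/2}E$, because $G^{1/2}=(I+A)^{1/2}A^{1/2}$. We may thus discard redundant anchors and assume that $E^TAE$ is invertible. The Woodbury identity gives
\[
(I+\tilde A)^{-1}=I-AE\,(E^TAE+E^TA^2E)^{-1}E^TA=I-AE\,(E^TGE)^{-1}E^TA .
\]
Let $\Pi=I-G^{1/2}E(E^TGE)^{-1}E^TG^{1/2}$, the orthogonal projection onto $\cN_S$. Since $(I+A)^{1/2}A=A^{1/2}G^{1/2}$,
\[
(I+A)^{1/2}(I+\tilde A)^{-1}(I+A)^{1/2}=I+A-A^{1/2}(I-\Pi)A^{1/2}=I+A^{1/2}\Pi A^{1/2}.
\]
The left side is similar to the preconditioned matrix. Its eigenvalues are at least $1$, and the largest is $1+\|\Pi A\Pi\|=1+\theta(S)$. This proves the formula for $\kappa(S)$.

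Let $y$ attain $\theta=\theta(S)$. By Cauchy--Schwarz, $\theta^2\le y^TA^2y$. Hence $\theta+\theta^2\le y^TGy\le\|G/S\|$ by \eqref{eq:max}. This gives the first inequality in \eqref{eq:main}, and also \eqref{eq:sqrt}.

For the second inequality, let $R=A-\tilde A$. Given $x$, take $z=(E^TAE)^{-1}E^TAx$. Then $A(x-Ez)=Rx$ and $(x-Ez)^TA(x-Ez)=x^TRx$. So \eqref{eq:min} yields $G/S\preceq R+R^2$.
\end{proof}

\begin{rem}
The outer terms of \eqref{eq:main} give $\kappa(S)\le1+\varepsilon$, which is \eqref{eq:old}. The gain comes from the middle term: $G$ is itself PSD, so any approximation factor $M$ that can be guaranteed for all PSD matrices can be guaranteed for $G$. The proof also works with any test matrix in place of $E$, such as a Gaussian one.
\end{rem}

The deterministic ID of $K$ already approximates $G$, for all $\beta$ at once.

\begin{corollary}\label{cor:id}
The $k$ anchors of \eqref{eq:id} satisfy $\kappa(S)\le1+p\sqrt{\rho_{k+1}(1+\rho_{k+1})}$ for every $\beta>0$.
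\end{corollary}
\begin{proof}
Let $U=I-ET$. By \eqref{eq:id}, $\|U\|^2\le1+\|T_{:,S^c}\|_F^2\le p^2$ and $\|AU\|\le p\rho_{k+1}$. By \eqref{eq:min},
\[
\|G/S\|\le\|U^TGU\|\le\|U\|\|AU\|+\|AU\|^2\le p^2g_{k+1}.
\]
Now apply \eqref{eq:sqrt}.
\end{proof}

\subsection{Optimal anchors}
For $M\ge1$ and $\rho\ge0$ define
\[
\gamma=1+\rho+\sqrt{M\rho(1+\rho)},\qquad\phi(M,\rho)=\frac{\gamma^2}{2\gamma-1}.
\]
Note that $\gamma/2\le\phi(M,\rho)\le(\gamma+1)/2$.

\begin{theorem}\label{th:sharp}
Let $1\le r\le k<n$.
\begin{enumerate}
\item[(a)] Every PSD matrix $K$ has a set $S$ of $k$ anchors such that, for all $\beta>0$,
\[
\kappa(S)\le\phi\Big(\frac n{(\sqrt{k+1}-\sqrt r)^2},\ \frac{\lambda_{r+1}}\beta\Big).
\]
\item[(b)] For every $\rho>0$ there are a Gaussian kernel matrix and a $\beta>0$ with $\lambda_{r+1}/\beta=\rho$, such that every set of $k$ anchors has $\kappa(S)=\phi(n/k,\rho)$.
\end{enumerate}
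\end{theorem}
\begin{proof}
(a) Let $M=n/(\sqrt{k+1}-\sqrt r)^2$, and let the columns of $V$ be $r$ leading orthonormal eigenvectors of $K$. Split each vector as $x=x_1+x_2$ with $x_1=VV^Tx$. Put
\[
b=\frac{\sqrt{r(k+1)}-r}{n},\qquad H=(I-VV^T+bI)^{-1}.
\]
Then $\tr H\le r/b+n=\sqrt{r(k+1)}/b$. Lemma \ref{lem:select}(a) gives a set $S$, which we pad to size $k$, with $(H^{-1})_{S^c,S^c}\succeq b\sqrt{(k+1)/r}\,I$. Since $b\sqrt{(k+1)/r}-b=1/M$, every $x$ vanishing on $S$ has $\|x_2\|^2\ge\|x\|^2/M$. Equivalently,
\begin{equation}\label{eq:angle}
\|x_1\|^2\le(M-1)\|x_2\|^2\qquad\text{whenever }x_S=0 .
\end{equation}
This set does not depend on $\beta$.

Write $\rho=\rho_{r+1}$ and $g=g_{r+1}$, and let $y\in\cN_S$. Applying \eqref{eq:angle} to $x=G^{1/2}y$ gives
\[
y_1^TGy_1\le(M-1)\,y_2^TGy_2\le(M-1)g\|y_2\|^2 .
\]
For all real $t$ we have $(2\gamma-1)t\le t+t^2+(\gamma-1)^2$, with equality at $t=\gamma-1$. Hence
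\begin{align*}
(2\gamma-1)\,y^TAy&\le y_1^TGy_1+(\gamma-1)^2\|y_1\|^2+(2\gamma-1)\rho\|y_2\|^2\\
&\le(\gamma-1)^2\|y_1\|^2+\big[(M-1)g+(2\gamma-1)\rho\big]\|y_2\|^2 .
\end{align*}
Expanding $(\gamma-1-\rho)^2=Mg$ shows that the bracket equals $(\gamma-1)^2$. So $\theta(S)\le(\gamma-1)^2/(2\gamma-1)=\phi(M,\rho)-1$.

(b) Define $\gamma$ with $M=n/k$, and let $A=\rho I+(\gamma-1-\rho)\mathbf 1\mathbf 1^T/n$ and $\beta=1/A_{11}$. The matrix $K=\beta A$ has unit diagonal and a constant off-diagonal entry in $(0,1)$. It is therefore the Gaussian kernel matrix of a regular simplex of suitable side length. The eigenvalues of $A$ are $\gamma-1,\rho,\dots,\rho$.

Take $V=\mathbf 1/\sqrt n$. By Cauchy--Schwarz, \eqref{eq:angle} holds for every $S$ of size $k$, so $\kappa(S)\le\phi(n/k,\rho)$ as above. Equality holds in \eqref{eq:angle} when $x$ is the indicator of $S^c$. For $y=G^{-1/2}x$, all the subsequent inequalities are equalities too.
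\end{proof}

\begin{rem}
Since $\phi/\gamma$ decreases in $\gamma$, we have $\phi(M',\rho)\le\sqrt{M'/M}\,\phi(M,\rho)$ for $M'\ge M$. For $r<k$, the two parts of Theorem \ref{th:sharp} thus differ by a factor of at most $(1-\sqrt{r/k})^{-1}$, uniformly in $n$ and $\rho$.
\end{rem}

\begin{rem}
Corollary 4.10 of \cite{shabat} states that ID anchors give $\kappa(S)\le1+2p\rho_{k+1}$. Corollary \ref{cor:id} confirms this when $\rho_{k+1}\ge1/3$, but it fails in general. For $k=1$ and $\rho=n^{-1/2}$ it asserts $\kappa\le5$, while Theorem \ref{th:sharp}(b) gives $\kappa\ge n^{1/4}/2$. The CUR estimate used in its proof concerns a middle factor other than $K_{S,S}^\dagger$. The bound \eqref{eq:old} is not affected.
\end{rem}

The next theorem uses the whole spectrum. For $1\le r<n$ let
\[
\Gamma_r=\frac1r\sum_{j>r}g_j,\qquad\Psi_r=\max_j\frac{\rho_j}{1+g_j/\Gamma_r},
\]
with $\Psi_r=0$ if $\Gamma_r=0$.

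\begin{theorem}\label{th:spectrum}
Fix $\beta>0$, a spectrum $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $1\le r<n$.
\begin{enumerate}
\item[(a)] Every PSD matrix with this spectrum has a set of at most $4r$ anchors with
\[
\kappa(S)\le1+\min\{\sqrt{\Gamma_r},\ 2\Psi_r\}.
\]
\item[(b)] Some PSD matrix with this spectrum has $\kappa(S)\ge1+\Psi_r/4$ for every set of $r$ anchors.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Gamma_r=0$, the rank is at most $r$ and both claims are clear. Assume $\Gamma_r>0$.

(a) We have $\tr f_{\Gamma_r}(G)\le2r$, so Lemma \ref{lem:select}(b) gives $|S|\le4r$ with $\|G/S\|\le\Gamma_r$. The first bound follows from \eqref{eq:main}. The second follows from $A\preceq\Psi_r(I+G/\Gamma_r)$ and \eqref{eq:max}.

(b) Since $\dim\cN_S\ge n-r$, we always have $\theta(S)\ge\rho_{r+1}$. Let $j$ attain $\Psi_r$. If $j>r$, then $\Psi_r\le\rho_{r+1}$. If $j\le r$ and $\Gamma_r\le2g_{r+1}$, then $\Psi_r\le\Gamma_r/(1+\rho_j)\le2\rho_{r+1}$. In both cases any matrix with the given spectrum works. So assume $j\le r$ and $\Gamma_r>2g_{r+1}$.

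It suffices to construct $G$, because $t\mapsto t+t^2$ is a bijection of $[0,\infty)$. On the coordinates $\mathcal I=\{i>r:g_i>0\}$, let $\Lambda=\operatorname{diag}(g_i)$ and let $v$ be the unit vector with $v_i=\sqrt{g_i/(r\Gamma_r)}$. Let $\Lambda_0$ be the compression of $\Lambda$ to $v^\perp$. By interlacing, its $l$th eigenvalue is at most $g_{r+l}$. Raising its eigenvalues gives an operator $\Lambda_1\succeq\Lambda_0$ on $v^\perp$ with eigenvalues $g_{r+1},\dots,g_{r+|\mathcal I|-1}$. Let $G$ equal $g_jvv^T+\Lambda_1$ on $\mathcal I$, and place the unused values $g_i$ on the diagonal of the remaining coordinates.

Given $S$ of size $r$, we work inside the block $\mathcal I$. Let $u$ agree with $v$ on $S$ and vanish elsewhere, and put $y=G^{-1/2}(v-u)\in\cN_S$. Since $\|u\|^2\le g_{r+1}/\Gamma_r<\frac12$,
\[
(v^Ty)^2=\frac{(1-\|u\|^2)^2}{g_j}\ge\frac1{4g_j}.
\]
The components in $v^\perp$ satisfy
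\[
\|y_\perp\|^2=u_\perp^T\Lambda_1^{-1}u_\perp\le u_\perp^T\Lambda_0^{-1}u_\perp
=\max_{z\perp v}\,(2u^Tz-z^T\Lambda z)\le u^T\Lambda^{-1}u\le\frac1{\Gamma_r}.
\]
Therefore $\theta(S)\ge\rho_j(v^Ty)^2/\|y\|^2\ge\rho_j/(1+4g_j/\Gamma_r)\ge\Psi_r/4$.
\end{proof}

\subsection{Analysis of the anchor selection}
Let $\Delta$ be $\Gamma$-accurate and let $H\in\{A,A^2,G\}$. These matrices commute and $H\preceq G$, so $f_\Gamma(H)^{1/2}$ is a contraction times $N$. Thus $\|f_\Gamma(H)^{1/2}(\Delta-I)f_\Gamma(H)^{1/2}\|\le\frac12$, which says
\begin{equation}\label{eq:sandwich}
\tfrac12(H+\Gamma I)\preceq H^{1/2}\Delta H^{1/2}+\Gamma I\preceq\tfrac32(H+\Gamma I).
\end{equation}

\begin{lemma}\label{lem:refine}
Let $\Delta$ be $\Gamma$-accurate and let $d_\Gamma=\tr f_\Gamma(G)$. The output of Algorithm \ref{alg:refine} is $(\Gamma/2)$-accurate with probability at least $1-2ne^{-3c/28}$. The expected number of pairs drawn is at most $48cnd_\Gamma$, and $\E\sum_i\nu_i\le174cd_\Gamma$.
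\end{lemma}
\begin{proof}
\emph{Distribution.} The entry $Y_{ji}$ is the inner product of $A^{1/2}(I-P_1)^Te_j$ and $A^{1/2}(I-P_2)^Te_i$. So $Y_{ji}^2\le a_jb_i$, and the acceptance probabilities are valid. By Poisson thinning, given $P_1$ and $P_2$, the final counts $\nu_i$ are independent with law $\mathrm{Poisson}(cw_i)$.

\emph{Accuracy.} By \eqref{eq:sandwich}, the $i$th diagonal entry of $H^{1/2}(H^{1/2}\Delta H^{1/2}+\Gamma I)^{-1}H^{1/2}$ lies between $\frac23f_\Gamma(H)_{ii}$ and $2f_\Gamma(H)_{ii}$. For $H=A$ this entry is $\ell_i$, by the Woodbury identity. For $H=A^2$ it is $\|Ae_i\|_*^2$. In particular,
\begin{equation}\label{eq:sums}
\sum_i\ell_i\le2d_\Gamma,\qquad\sum_i\|Ae_i\|_*^2\le2d_\Gamma .
\end{equation}
Using $A=L+Y$, the bound $\|z\|_*^2\le\|z\|^2/\Gamma$ and the subadditivity of $f_\Gamma$, we get
\[
w_i\ge3\ell_i+3\|Ae_i\|_*^2\ge2f_\Gamma(A)_{ii}+2f_\Gamma(A^2)_{ii}\ge2f_\Gamma(G)_{ii}\ge f_{\Gamma/2}(G)_{ii}.
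\]
So the columns $z_i$ of $N'=f_{\Gamma/2}(G)^{1/2}$ satisfy $\|z_i\|^2\le w_i$ and $\sum_iz_iz_i^T\preceq I$. Moreover,
\[
N'(\Delta'-I)N'=\sum_{i:\,w_i>0}(\nu_i-cw_i)\,\frac{z_iz_i^T}{cw_i}.
\]
Replace each $\nu_i$ by a sum of $q$ independent Bernoulli variables of mean $cw_i/q$. The resulting centered summands have norm at most $1/c$, and their total variance is at most $I/c$. Apply the Bernstein bound with $R=1/c$ and let $q\to\infty$.

\emph{Size.} Let $\Pi_\perp=I-QQ^T$ and $A_\perp=\Pi_\perp A\Pi_\perp$. Since $\Pi_\perp\preceq\Gamma(CC^T+\Gamma I)^{-1}$, \eqref{eq:sums} gives $\|A_\perp\|_F^2\le\|\Pi_\perp A\|_F^2\le2\Gamma d_\Gamma$. Applying Lemma \ref{lem:proj} once on each side,
\[
\E\|Y\|_F^2\le4\|A_\perp\|_F^2\le8\Gamma d_\Gamma .
\]
Also $\|Le_i\|_*^2\le2\|Ae_i\|_*^2+2\|Ye_i\|^2/\Gamma$, so $\E\sum_i\|Le_i\|_*^2\le20d_\Gamma$. By \eqref{eq:w}, $\E\sum_iw_i\le(6+120+48)d_\Gamma=174d_\Gamma$.

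Finally, Lemma \ref{lem:proj} with $Z=A^{1/2}$ bounds both $\E\sum_ja_j$ and $\E\sum_ib_i$ by $2\tr A_\perp$. These two sums are independent, so
\[
\E\Big[\sum_ja_j\sum_ib_i\Big]\le4(\tr A_\perp)^2\le4n\|A_\perp\|_F^2\le8n\Gamma d_\Gamma .
\]
Multiplying by $6c/\Gamma$ bounds the expected number of pairs.
\end{proof}

\begin{theorem}\label{th:alg}
Let $K$ be PSD, $\beta>0$ and $\xi>1$. With probability at least $0.9$, Algorithm \ref{alg:main} returns $\cO(D_\xi)$ anchors with $\kappa(S)\le\xi$, reads $\tO(n(D_\xi+1))$ entries of $K$, and performs $\tO(n(D_\xi+1)^2+D_\xi^4)$ further operations. If $\xi\ge1+\sqrt{\Gamma_r}$, then $D_\xi\le2r$.
\end{theorem}
\begin{proof}
The initial weights $\Delta=0$ are $2^J\Gamma_*$-accurate, because $\|G\|\le2^J\Gamma_*$. At every level $\Gamma\ge\Gamma_*$ we have $d_\Gamma\le3D_\xi$. Consider a round with accurate input. By Lemmas \ref{lem:proj} and \ref{lem:refine} and Markov's inequality, each of the following fails with probability at most $1/(50J)$:
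\begin{itemize}
\item the output is accurate at the next level;
\item the output has $\cO(cJD_\xi)$ nonzero weights;
\item $\cO(cJnD_\xi)$ pairs are drawn;
\item the sampled projections take $\cO(J)$ attempts.
\end{itemize}
The final weights satisfy $\E\Delta\preceq I$. So, with $N=f_{\Gamma_*}(G)^{1/2}$, the bound $\tr(N\Delta N)\le150D_\xi$ fails with probability at most $1/50$. All these events hold together with probability at least $0.9$, and we assume that they do.

\emph{Number of anchors.} The matrices $\hat G$ and $G^{1/2}\Delta G^{1/2}$ have the same nonzero eigenvalues. By \eqref{eq:sandwich},
\[
|S|\le2\tr f_{\Gamma_*}(G^{1/2}\Delta G^{1/2})\le4\tr(N\Delta N)=\cO(D_\xi).
\]

\emph{Condition number.} By \eqref{eq:min}, $\hat G/S=\Omega^T(G/S)\Omega=\Omega^TG^{1/2}\Pi G^{1/2}\Omega$, where $\Pi$ projects onto $\cN_S$. For a unit vector $y\in\cN_S$ it follows that
\[
y^TG^{1/2}\Delta G^{1/2}y\le\|\Pi G^{1/2}\Omega\|^2=\|\hat G/S\|\le\Gamma_* .
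\]
Then \eqref{eq:sandwich} gives $y^TGy\le3\Gamma_*$. So $\|G/S\|\le\xi(\xi-1)$, and Theorem \ref{th:main} gives $\kappa(S)\le\xi$.

\emph{Cost.} Let $m=\tO(D_\xi+1)$ bound the number of nonzero columns of $\Delta$, $P_1$ and $P_2$ in all rounds. Lines 1--5 of Algorithm \ref{alg:refine} use only the diagonal of $A$ and $\cO(m)$ of its columns. Indeed, $L=P_1A+AP_2^T-P_1AP_2^T$ has factors of width $\cO(m)$, and $a$ and $b$ come from the analogous expansions. These lines take $\tO(nm^2)$ operations, with $\|\cdot\|_*$ evaluated by the Woodbury identity. An entry of $Y=A-L$ costs one entry of $K$ and $\cO(m)$ operations. So lines 6--8 take $\tO(nm)$ entries and $\tO(nm^2)$ operations. The final call to Lemma \ref{lem:select} takes $\cO((D_\xi+1)m^3)$ operations.

The last claim holds because $\xi(\xi-1)\ge\Gamma_r$, so the terms of \eqref{eq:D} with $j>r$ sum to at most $r$.
\end{proof}

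\begin{rem}
Let $t=\xi-1$. If $\rho_j\le t$, the $j$th term of \eqref{eq:D} is at most $\rho_j/(\rho_j+t)$. Otherwise it is at most $1\le2\rho_j/(\rho_j+t)$. Hence $D_\xi\le2\deff((\xi-1)\beta)$. For $\xi\ge2$, an eigenvalue $\lambda_j\le\beta$ contributes order $\rho_j/\xi^2$ to $D_\xi$, against order $\rho_j/\xi$ to the effective dimension.
\end{rem}

\begin{rem}\label{rem:core}
The lower bounds above are specific to $\tilde K+\beta I$. If a different middle factor is allowed, the sampler also gives a preconditioner governed by $\sum_{j>r}\lambda_j^2$ alone, in the spirit of \cite{mw,bcw}. Run the refinement with $G=A^2$ and $\ell_i=0$ down to a level $\mu^2\ge\max\{1,\frac1r\sum_{j>r}\rho_j^2\}$. The same proof gives $\tO(r)$ weighted anchors, and \eqref{eq:sandwich} implies
\[
\tfrac14(A+I)^2\preceq CC^T+\mu^2I\preceq\tfrac32\mu^2(A+I)^2 .
\]
The square root is operator monotone, so $(CC^T+\mu^2I)^{1/2}$ preconditions $A+I$ to condition number at most $\sqrt6\,\mu$. Its inverse has the form $\mu^{-1}I+CWC^T$, so it too is applied by two thin kernel products.
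\end{rem}

\subsection{Convergence Rate Analysis}
Preconditioned CG reduces the error in the $(K+\beta I)$-norm by a factor $\delta$ within $\lceil\frac12\sqrt\kappa\ln(2/\delta)\rceil$ iterations \cite{golub}. By Theorems \ref{th:spectrum} and \ref{th:alg}, $\cO(r)$ anchors therefore give
\[
\cO\Big(\Big[1+\frac1r\sum_{j>r}\frac{\lambda_j}\beta\Big(1+\frac{\lambda_j}\beta\Big)\Big]^{1/4}\ln\frac2\delta\Big)
\]
iterations. When $\lambda_{r+1}=\cO(\beta)$, the bracket has the same order as the right side of \eqref{eq:sota}, which enters the earlier iteration bounds with exponent $1/2$. The worst-case count thus falls from order $(n/r)^{1/2}\ln(2/\delta)$ to order $(n/r)^{1/4}\ln(2/\delta)$, at the same order of cost per iteration.

\section{Examples}\label{sec:examples}
Both examples are evaluated in closed form. No experiments are reported.

\paragraph{Equidistant points.} Let $A=\rho I+a\mathbf 1\mathbf 1^T$ with $a>0$. For every set of $k$ anchors,
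\[
\|A/S\|=\rho+\frac{(n-k)a\rho}{\rho+ak},
\]
which tends to $\rho n/k$ as $a\to\infty$. On this family, \eqref{eq:old} cannot guarantee less than $1+\rho n/k$, whatever the anchors. By the proof of Theorem \ref{th:sharp}, the true maximum of $\kappa(S)$ over $a$ is $\phi(n/k,\rho)$. For $n/k=10^4$ the values are as follows.
\begin{center}
\begin{tabular}{lrrr}
\toprule
$\rho$ & $0.01$ & $1$ & $100$\\
\midrule
worst case of the bound \eqref{eq:old} & $101$ & $10{,}001$ & $1{,}000{,}001$\\
worst case of $\kappa(S)$ & $5.8$ & $72$ & $5{,}076$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{A small cluster.} Let $k\le n/10$, $t=\lfloor n/(10k)\rfloor$, $\beta=1$ and $K=I_{n-t}\oplus\mathbf 1_t\mathbf 1_t^T$. This is the limit of Gaussian kernel matrices with $t$ coincident points and all other points far apart. Consider $k$ draws by uniform sampling, by ridge leverage scores of $K$ at any level, or by randomly pivoted Cholesky. Until the cluster is hit, each draw hits it with probability at most $t/(n-k)$. With probability at least $8/9$ it is missed altogether, and then $\kappa(S)=1+t\ge n/(10k)$. In contrast, $\xi=1+\sqrt{n/k}$ has $D_\xi\le2k+1$. So Algorithm \ref{alg:main} reaches $\kappa(S)\le1+\sqrt{n/k}$ with $\cO(k)$ anchors.

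\section{Conclusions}
The condition number of the Nystr\"om preconditioner is controlled by how well its anchors approximate $K^2+\beta K$. This replaces the approximation factor in the bound of \cite{shabat} by its square root, which is optimal, and suitable anchors can be found in time nearly linear in $n$. The gain is largest when the spectrum has a long flat tail. When $\sum_{j>r}\lambda_j=\cO(r\lambda_{r+1})$, the bound \eqref{eq:sota} is already $1+\cO(\lambda_{r+1}/\beta)$, and there is no gain in order. We have not optimized the constants and logarithmic factors of Algorithm \ref{alg:main}, and its behavior in floating point arithmetic remains to be studied.

\end{document}
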